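# Great Pre-trained Diffusion Models in the Few-shot Phase: Convergence without the Hessian

Claude

*Autonomous unpublished manuscript*

## Abstract

Few-shot diffusion models adapt a pre-trained model to a new target in a small number of gradient steps. Yang et al. (2026a) explain this speed with a linear convergence guarantee, which they derive by estimating the Hessian entry by entry. We give a short proof that needs no such estimates. A gradient step multiplies the parameter error by a scalar, and monotonicity and concavity of the frozen latent network control this scalar. We also show that the printed guarantee needs corrections: a factor 2 is missing, the smoothness constant is too small, and the learning rate can send an admissible initialization to a spurious stationary point. We prove the corrected guarantee with contraction factor $(\kappa-1)/(\kappa+1)$. It holds at the original learning rate while the iterates stay in the initialization interval, and at half that rate from every point of the interval.

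## 1 Introduction

Fine-tuning a diffusion model on a handful of images takes far fewer steps than pretraining it (Ruiz et al., 2023). To explain this gap, Yang et al. (2026a) study a model in which pretraining has learned a two-mode latent distribution exactly, so that only a linear encoder and decoder remain to be tuned. Their main result, Theorem 6.4, states that gradient descent (GD) then converges linearly to the ground truth.

Their proof splits the Hessian into a squared term and a cross term. The squared term needs an eigenvalue calculation. The cross term has no fixed sign and needs long, separate estimates in two regions. This raises the following question:

*Can the fast convergence of the few-shot phase be proved without estimating the Hessian?*

We show that it can. The residual of the score is the parameter error times an average of first derivatives. Hence the gradient is the parameter error times an average of products of two first derivatives, and no cross term appears. Our results are as follows:

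- We give counterexamples that identify the corrections needed in the printed guarantee.
- We prove the corrected guarantee from one identity and two short lemmas. Appendices A and C contain the whole proof, which uses no lemma of Yang et al. (2026a).
- As a byproduct, we prove convergence from every nonzero initialization in their parameterization, at a rate independent of the noise level and the latent mean.

## 2 Related Work

**Optimization Guarantee for Diffusion Models.** Shah et al. (2023) analyze GD for Gaussian mixtures by relating it to power iteration and EM. For the few-shot phase, Yang et al. (2024) find a closed-form minimizer when the latent is Gaussian. The closest work is Yang et al. (2026a), from which we take the model, the initialization condition and the form of the guarantee. Yang et al. (2026b) also argue through local strong convexity, for latent mixtures on several subspaces. We know of no other proof of the few-shot guarantee.

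**Guarantee without Strong Convexity.** Linear convergence depends only on the average curvature between the iterate and the solution. This is the idea of the restricted secant inequality (Zhang and Yin, 2013; see also Guille-Escuret et al., 2022). Using monotonicity of the activation to make the gradient point toward the solution is standard in learning a single neuron (Yehudai and Shamir, 2020). We borrow both ideas. Our contribution is to apply them to the tied encoder and decoder, with constants sharp enough to recover the stated rate.

## 3 Preliminaries

We recall the setting of Yang et al. (2026a). Statement and equation numbers attributed to them refer to the manuscript version in which the guarantee is Theorem 6.4. We have not compared it with the proceedings version.

Fix a diffusion time $t>0$ and let $\sigma_t^2=1-e^{-2t}$ and $\mathbf 1=[1,1]^\top$. The target data is $Az$, where $A=a\mathbf 1$ and $z\sim\frac12\mathcal N(\mu^*,1)+\frac12\mathcal N(-\mu^*,1)$. By symmetry we take $a>0$ and $\mu^*\ge0$.

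### 3.1 The Few-shot Phase with a Great Pre-trained Model

A great pre-trained model has latent parameter $\hat\mu=\mu^*$. With $\mu=e^{-t}\mu^*$ and $c=\sigma_t^{-2}-1>0$, the score network and the few-shot objective are

$$s_V(x)=V\phi(V^\top x)-x/\sigma_t^2,\qquad \phi(r)=\mu\tanh(\mu r)+cr,\qquad \mathcal L(V)=\mathbb E\|s_V(x)-s_A(x)\|_2^2 .$$

GD starts at $V^{(0)}=v^{(0)}\mathbf 1$ and iterates $V^{(k+1)}=V^{(k)}-\eta\nabla\mathcal L(V^{(k)})$.

When $A$ is a unit vector, $s_A$ is the exact target score. The examples of Yang et al. (2026a) use the same objective for other values of $a$, so we allow every $a>0$. Their main text draws $x$ from the noised target distribution. Their appendix instead uses $x=Az_t$ with $z_t\sim\frac12\mathcal N(\mu,1)+\frac12\mathcal N(-\mu,1)$. The next assumption covers both.

**Assumption 3.1.** The law of $x=[x_1,x_2]^\top$ is invariant under swapping the coordinates and has finite moments. The variable $U=|x_1+x_2|$ is not almost surely zero.

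**Notations.** For $0\le\delta_1<a$ and $\delta_2\ge\delta_1$, let $\ell=a-\delta_1$, $R=a+\delta_2$ and $\mathcal I=[\ell,R]$. We write $J(v)$ for the Jacobian $\partial s_V/\partial V$ at $V=v\mathbf 1$, and $N(v)=\mathbb E[J(v)^\top J(v)]$ for the squared term.

The guarantee involves three constants $\alpha,\gamma,\zeta$. Their printed formulas depend on $v$ while the learning rate is fixed, so we read them as uniform bounds.

**Definition 3.2.** Let $\alpha>0$, $0\le\gamma\le\alpha$, $\zeta\ge0$ and $\beta=\alpha+\gamma+\zeta$. These constants are *valid* if

1. $\alpha\le\mathbb E\,\lambda_{\min}(J(v)^\top J(v))$ on $\mathcal I$, and
2. either $N(v)\preceq\beta I_2$ on $\mathcal I$, or $\nabla^2\mathcal L(v\mathbf 1)\preceq2\beta I_2$ on $\mathcal I$.

The expectation in item 1 is their Eq. 13. It vanishes at $v=0$, so the restriction $\delta_1<a$ loses nothing. Item 2 accepts both roles they give to $\zeta$: their appendix derives it from $N$, and their main text uses $2\beta$ as a smoothness constant. Valid constants exist for every $\mathcal I$ (Appendix A). We allow any $\gamma\in[0,\alpha]$, including $0$ and their cross-term bound $\gamma(\delta_1)$, which tends to $0$ with $\delta_1$.

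Their learning rate and contraction factor are

$$\eta_0=\frac1{2\alpha+\zeta},\qquad \kappa=\frac{\alpha+\gamma+\zeta}{\alpha-\gamma},\qquad \rho=\frac{\kappa-1}{\kappa+1}=\frac{2\gamma+\zeta}{2\alpha+\zeta},$$

with $\rho=1$ if $\gamma=\alpha$. Besides $\gamma\le\alpha$, their initialization condition requires the following.

**Condition 1.** With $y=s_{R\mathbf 1}(x)-s_A(x)$,

$$u_1+u_2:=\mathbb E\Big[x^\top y\,\big(\operatorname{sech}^2(\mu x_1)-4\mu Rx_1\tanh(\mu R\,\mathbf 1^\top x)\big)\Big]>0 .$$

This is the sum of their Eqs. 17 and 18. We read the non-scalar expression $V^\top x(1)$ in Eq. 18 as $V^\top x$, as in the formula from which it is derived.

## 4 The Influence of the Constants on the Guarantee

Theorem 6.4 of Yang et al. (2026a) asserts that, under Condition 1, GD with $\eta=\eta_0$ and $|v^{(0)}|\in\mathcal I$ satisfies

$$\|V^{(k)}V^{(k)\top}-AA^\top\|_F\le\rho^k(2a+\delta_2)\,|v^{(0)}-a| .\tag{1}$$

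This statement needs three corrections. The proof is in Appendix B.

**Proposition 4.1.** *Let $2a^2=1$ and $x=Az_t$.*

*(a) For $k=0$ and $v^{(0)}=R>a$, the left side of (1) is twice the right side.*

*(b) Suppose $\zeta$ is the off-diagonal entry of $N$, as in their proof, or the expression in their Eq. 19. Then $a$ can be a repelling fixed point of GD although Condition 1 holds.*

*(c) Even with valid constants and Condition 1, GD with $\eta=\eta_0$ can send some $v^{(0)}\in\mathcal I$ to the stationary point $0$.*

*In (b) and (c), no constant multiple of the bound (1) holds.*

Part (a) forces a factor 2. Part (b) explains why Definition 3.2 bounds an eigenvalue rather than an entry. Part (c) arises because $\mathcal I$ is not symmetric about $a$: a step can reduce the distance to $a$ and still leave $\mathcal I$. The original proof tacitly assumes that this never happens. A correct statement must either assume it or prevent it, and we provide both versions.

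## 5 Great Pretraining: Convergence from First Derivatives

We start from the form of the gradient. Define

$$g(v)=v\,\phi(vU),\qquad \Delta(v)=\int_0^1g'\big(a+s(v-a)\big)\,\mathrm ds,\qquad h(v)=\mathbb E[g'(v)\Delta(v)] .$$

Appendix A shows that GD stays on the line $V^{(k)}=v^{(k)}\mathbf 1$ and that

$$v^{(k+1)}-a=\big(1-2\eta\,h(v^{(k)})\big)\,(v^{(k)}-a).\tag{2}$$

It therefore suffices to bound the secant slope $h$. Both factors in its definition are nonnegative for $v>0$, so no cancellation can occur.

**Lemma 5.1.** *[Secant Slope] Under Assumption 3.1, for any $0<\ell\le a\le R$ and $v\in[\ell,R]$,*

$$\mathbb E\,\phi(\ell U)^2\le h(v)\le4\,\mathbb E\,\phi(RU)^2 .$$

*Valid constants satisfy $\alpha\le\mathbb E\,\phi(\ell U)^2$ and $h\le\beta$ on $\mathcal I$.*

This lemma does not use Condition 1. That condition doubles the lower bound, which exactly compensates for halving the learning rate.

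**Lemma 5.2.** *[Doubled Slope] Under Assumption 3.1 and Condition 1, valid constants satisfy $h\ge2\alpha$ on $\mathcal I$.*

**Theorem 5.3.** *Suppose Assumption 3.1 holds, $\hat\mu=\mu^*$, the constants are valid and $|v^{(0)}|\in[a-\delta_1,a+\delta_2]$. Then*

$$\|V^{(k)}V^{(k)\top}-AA^\top\|_F\le2\left(\frac{\kappa-1}{\kappa+1}\right)^k(2a+\delta_2)\,\big||v^{(0)}|-a\big|$$

*in each of the following situations.*

*(a) **The $\eta=\eta_0$ situation.** The bound holds whenever $|v^{(j)}|\in\mathcal I$ for all $j<k$. This is automatic if $\big||v^{(0)}|-a\big|\le\delta_1$, or if $2\eta_0h\le1$ on $\mathcal I$.*

*(b) **The $\eta=\eta_0/2$ situation.** Under Condition 1, the bound holds for all $k$.*

Note that $\big||v^{(0)}|-a\big|\le|v^{(0)}-a|$. The two lemmas and the theorem are proved in Appendix C.

**Example 5.4.** Example 6.3 of Yang et al. (2026a) has $a=0.12$, $\mu^*=4$, $t=2$, $x=Az_t$ and $\mathcal I=[0.1,0.5]$. If $2\beta$ is any smoothness constant on $\mathcal I$, then $2\eta_0h\le1$ (Appendix D). Hence part (a) covers this whole interval at the original learning rate.

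### 5.1 Discussion

**Arbitrary Initialization.** Given any $v^{(0)}\ne0$, take $\ell=\min(a,|v^{(0)}|)$, $R=\max(a,|v^{(0)}|)$ and $\eta=1/(8\,\mathbb E\phi(RU)^2)$. Concavity gives $\phi(\ell U)\ge(\ell/R)\phi(RU)$. By Lemma 5.1, the multiplier in (2) then lies in $[0,1-\ell^2/(4R^2)]$ on $[\ell,R]$. Since $\mathcal L$ is even, $|v^{(k)}|$ stays in $[\ell,R]$ and

$$\big||v^{(k)}|-a\big|\le\Big(1-\frac{\ell^2}{4R^2}\Big)^k\,\big||v^{(0)}|-a\big| .$$

**Influence of $t$.** The last rate depends on neither $t$ nor $\mu^*$. A large $t$ flattens the objective, but rescaling the learning rate compensates for this.

## 6 Conclusion

With a great pre-trained model, few-shot GD is a scalar recursion whose multiplier involves only first derivatives of the score. Elementary bounds on these derivatives give the corrected guarantee of Yang et al. (2026a). The eigenvalue calculation, the cross-term estimates and the convergence lemma for strongly convex functions are all unnecessary.

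**Future Work and Limitation.** Like the original theorem, ours concerns the population objective at a fixed time, with $V^{(0)}$ parallel to $A$. We neither use nor prove strong convexity. Proposition 4.1(c) takes $\zeta$ from the squared term. When $2\beta$ bounds the full Hessian instead, Theorem 5.3 applies, but we do not settle what happens at learning rate $\eta_0$ after an iterate leaves $\mathcal I$.

# Appendix

## A The Calculation of the Gradient

All derivatives of $\phi$ are bounded and $x$ has finite moments, so we may differentiate under the expectation. Let $K=\mu^2+c$ and $\epsilon=\operatorname{sign}(x_1+x_2)$.

**Bounds on $\phi$ and $g'$.** The function $\phi$ is odd. On $[0,\infty)$, its derivative $\mu^2\operatorname{sech}^2(\mu r)+c$ is nonincreasing and lies between $K\operatorname{sech}^2(\mu r)$ and $K$. Hence, on this half-line, $\phi$ is increasing, $\phi(r)/r$ is nonincreasing, and

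$$Kr\operatorname{sech}^2(\mu r)\le r\phi'(r)\le\phi(r)\le Kr,\qquad \mu\phi(r)\ge K\tanh(\mu r).\tag{3}$$

Since $g'(w)=\phi(wU)+wU\phi'(wU)$, for $w\ge0$ we obtain

$$\big(1+\operatorname{sech}^2(\mu wU)\big)\,\phi(wU)\le g'(w)\le2\phi(wU).\tag{4}$$

**Calculate $\nabla\mathcal L$.** We have $s_{v\mathbf 1}(x)-s_A(x)=\epsilon\,(g(v)-g(a))\mathbf 1$ and $g(v)-g(a)=(v-a)\Delta(v)$. Thus

$$\mathcal L(v\mathbf 1)=2\,\mathbb E(g(v)-g(a))^2,\qquad \frac{\mathrm d}{\mathrm dv}\mathcal L(v\mathbf 1)=4(v-a)h(v).\tag{5}$$

By Assumption 3.1, $\mathcal L$ is symmetric in the two coordinates of $V$. Its two partial derivatives at $v\mathbf 1$ are therefore equal, so $\nabla\mathcal L(v\mathbf 1)=2(v-a)h(v)\mathbf 1$. This proves (2).

We write $G(v)=v-2\eta(v-a)h(v)$ for the GD map. Since $s_{-V}=s_V$, the objective is even and $G$ is odd.

**Calculate $J$.** We have $J=\phi(V^\top x)I_2+\phi'(V^\top x)Vx^\top$. With $n=[1,-1]^\top$, this gives

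$$J(v)\mathbf 1=\epsilon\,g'(v)\mathbf 1,\qquad J(v)^\top n=\epsilon\,\phi(vU)\,n.\tag{6}$$

In particular, $J(v)$ is invertible when $v,U>0$. So $\mathbb E\lambda_{\min}(J^\top J)$ is positive and continuous on the compact interval $\mathcal I$, and $N$ is bounded there. Hence valid constants exist.

## B The Proof for the Counterexamples

**Proof of Proposition 4.1.** Here $x$ is parallel to $\mathbf 1$, so $J$ is symmetric. By (4) and (6), for $v>0$ the matrix $N(v)$ has eigenvalues $\mathbb E\phi(vU)^2\le\mathbb Eg'(v)^2$, and the smaller one equals $\mathbb E\lambda_{\min}(J^\top J)$.

**(a)** The left side is $2(R^2-a^2)=2(2a+\delta_2)\delta_2$.

**(b)** Take $\mu^*=0$, so that $\phi(r)=cr$. Then $u_2=0<u_1$ whenever $\delta_2>0$, and $\gamma(\delta_1)<\alpha$ for small $\delta_1$. At $v=a$,

$$\alpha=c^2,\qquad h(a)=4c^2,\qquad N(a)=c^2I_2+\tfrac32c^2\,\mathbf 1\mathbf 1^\top .$$

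The off-diagonal entry is $\frac32c^2$, while their Eq. 19 gives $4c^2a^4\,\mathbb Ex_1^4=\frac34c^2$. With either choice, $2\alpha+\zeta<4c^2$ when the constants are evaluated anywhere in a short enough interval $\mathcal I$. Hence $G'(a)=1-2\eta_0h(a)<-1$. Any constant multiple of (1) would make $|G'(a)|^k$ bounded in $k$, by letting $v^{(0)}\to a$. This is a contradiction.

**(c)** Take $\mu^*=1$ and $R=1/(5\mu)$, and let $t\to\infty$. Then $\mu\to0$ and $c=\mu^2/(1-\mu^2)$. With $r=\mu vU$, direct differentiation gives

$$g''(v)=2U\big(c+\mu^2(1-r\tanh r)\operatorname{sech}^2r\big).\tag{7}$$

This is nonnegative because $c\ge\mu^2$ and $r\tanh r\operatorname{sech}^2r\le1$. So $\alpha=\mathbb E\phi(\ell U)^2$ and $\zeta=\mathbb Eg'(R)^2-\alpha$ are valid, where for each $t$ we choose $\delta_1$ so small that $\gamma(\delta_1)<\alpha$. By (3), $\alpha=O(\mu^4)$.

Realize $U$ as $\sqrt2\,|Z+\mu|$ with $Z\sim\mathcal N(0,1)$. Put $Y_0=\sqrt2\,|Z|/5$, $\Phi(r)=r+\tanh r$ and $\Psi(r)=(r\Phi(r))'$. Then

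$$\mu RU\to Y_0,\qquad \Delta(R)/\mu\to\Phi(Y_0),\qquad g'(R)/\mu\to\Psi(Y_0),$$

and all three are dominated by a constant times $1+|Z|$. Using $r\le\Phi(r)\le2r$,

$$u_1+u_2\to\mathbb E\big[Y_0\Phi(Y_0)(1-2Y_0\tanh Y_0)\big]\ge\mathbb EY_0^2-4\,\mathbb EY_0^4=\tfrac2{625}.$$

So Condition 1 holds for large $t$. On the other hand, $0<\Psi<2\Phi$ on $(0,\infty)$, which gives

$$\frac{G(R)}R\to1-\frac{2\,\mathbb E[\Psi(Y_0)\Phi(Y_0)]}{\mathbb E\,\Psi(Y_0)^2}<0 .$$

Since $G(a)=a>0$, for large $t$ some $v^{(0)}\in(a,R)$ has $G(v^{(0)})=0$. As $G(0)=0$, the error equals $\|AA^\top\|_F=1$ for all $k\ge1$, whereas $\rho^k\to0$. ∎

## C The Proof for Great Pretraining

**Proof of Lemma 5.1.** By definition, $h(v)$ is an average of $\mathbb E[g'(v)g'(w)]$ over $w$ between $a$ and $v$. By (4), $0\le\phi(\ell U)\le g'\le2\phi(RU)$ on $[\ell,R]$. This proves the first claim.

By (6), $\lambda_{\min}(J^\top J)=\lambda_{\min}(JJ^\top)\le\phi(vU)^2$. Taking $v=\ell$ gives $\alpha\le\mathbb E\phi(\ell U)^2$.

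If $N\preceq\beta I_2$ on $\mathcal I$, then (6) gives $\mathbb Eg'(w)^2=\frac12\mathbf 1^\top N(w)\mathbf 1\le\beta$, and $h\le\beta$ follows from Cauchy–Schwarz. If instead $\nabla^2\mathcal L\preceq2\beta I_2$ on $\mathcal I$, then (5) shows that $(v-a)h(v)$ has derivative at most $\beta$, and $h\le\beta$ follows from the mean value theorem. ∎

**Proof of Lemma 5.2.** Put $Y=\mu RU$, $S=\operatorname{sech}^2Y$ and $W=(1+S)^2-2$. By (4), $g'\ge(1+S)\phi(\ell U)$ on $\mathcal I$. Therefore

$$h(v)\ge\mathbb E[(1+S)^2\phi(\ell U)^2]\ge2\alpha+\mathbb E[W\phi(\ell U)^2],$$

and it remains to show that the last expectation is nonnegative.

In Condition 1, $x^\top y=(R-a)U\Delta(R)\ge0$. Bound $\operatorname{sech}^2(\mu x_1)$ by $1$, and use swap symmetry to replace the remaining factor $x_1$ by $(x_1+x_2)/2$. This gives

$$\mathbb E[U\Delta(R)(1-2Y\tanh Y)]>0.\tag{8}$$

We have $\Delta(R)=\theta\,\phi(RU)$ for some random $\theta\in[1,2]$. The lower bound follows from $g(R)-g(a)\ge(R-a)\phi(RU)$, and the upper bound from (4). By (3), $\phi(RU)\le KRU$ and $Y\phi(RU)\ge KRU\tanh Y$. Hence

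$$\Delta(R)(1-2Y\tanh Y)\le KRU\,\theta\,(2S-1)\le KRU\,W .$$

The last step holds for $\theta\in[1,2]$ because it holds at both endpoints: $W-(2S-1)=S^2$ and $W-2(2S-1)=(1-S)^2$. So (8) gives $\mathbb E[U^2W]>0$.

Finally, $W$ and $(\phi(\ell U)/U)^2$ are bounded nonincreasing functions of $U>0$. Chebyshev's association inequality says that two such functions have nonnegative covariance under any law of $U$. Applying it to the law reweighted by $U^2/\mathbb EU^2$ gives

$$\mathbb E[W\phi(\ell U)^2]\ge\frac{\mathbb E[U^2W]\;\mathbb E\phi(\ell U)^2}{\mathbb EU^2}\ge0 .\qquad∎$$

**Proof of Theorem 5.3.** Let $e_j=\big||v^{(j)}|-a\big|$ and suppose $w=|v^{(j)}|\in\mathcal I$. Since $G$ is odd, $|v^{(j+1)}|=|G(w)|$, so (2) gives

$$e_{j+1}\le|G(w)-a|=|1-2\eta h(w)|\,e_j .$$

If the multiplier $1-2\eta h(w)$ lies in $[0,1]$, then $G(w)$ lies between $a$ and $w$, and so $|v^{(j+1)}|\in\mathcal I$.

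**(a) The $\eta=\eta_0$ situation.** Lemma 5.1 gives $\alpha\le h\le\alpha+\gamma+\zeta$, so the multiplier lies in $[-\rho,\rho]$. If $e_0\le\delta_1$, induction gives $e_j\le\delta_1\le\delta_2$, so $|v^{(j)}|$ stays in $\mathcal I$. If $2\eta_0h\le1$, the multiplier lies in $[0,\rho]$, with the same conclusion.

**(b) The $\eta=\eta_0/2$ situation.** Lemmas 5.1 and 5.2 give $2\alpha\le h\le\beta\le2\alpha+\zeta$. The multiplier $1-h/(2\alpha+\zeta)$ therefore lies in $[0,\rho]$, and $|v^{(j)}|$ stays in $\mathcal I$.

In both situations $e_k\le\rho^ke_0\le\delta_2$. Hence

$$\|V^{(k)}V^{(k)\top}-AA^\top\|_F=2\,\big|(v^{(k)})^2-a^2\big|\le2(2a+e_k)\,e_k\le2\rho^k(2a+\delta_2)\,e_0 .\qquad∎$$

## D The Calculation for Example 5.4

Let $Q=K^2\,\mathbb EU^2$ and $Y=\mu RU$. Since $U=0.24|z_t|$ and $\mu^2=16e^{-4}$,

$$\frac{\mathbb E[U^2Y^2]}{\mathbb EU^2}=0.0144\,\mu^2\,\frac{3+6\mu^2+\mu^4}{1+\mu^2}<0.016 .$$

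By (3), $2KwU\max(0,1-Y^2)\le g'(w)\le2KwU$ on $\mathcal I$. The upper bound gives $h\le2R(R+a)Q=0.62\,Q$. By (7), $g''(R)\ge2KU(1-2Y^2)$. Differentiating (5) at $R$, we see that any smoothness constant $2\beta$ satisfies

$$\beta\ge\mathbb E\big[g'(R)^2+(R-a)\Delta(R)g''(R)\big]\ge(6R^2-2a^2)K^2\,\mathbb E[U^2(1-3Y^2)]\ge1.4\,Q .$$

Since $\eta_0\le1/\beta$, we conclude that $2\eta_0h\le1.24/1.4<1$.
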